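# Short Proofs for Densest k-Subgraph with Persistent Vertex Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

We give short proofs of the approximation and hardness theorems of Anonymous (2026) for Densest $k$-Subgraph (DkS) with noisy membership labels of unknown advantage $\epsilon$. The approximation theorem rests on one observation: after the labels are shifted to sum to $k$, their expectation is a fractional solution that dominates $2\epsilon$ times the optimum. One chain of inequalities then analyzes two rounds of greedy selection for all even $k$. The resulting factor is $\min\{k-1,\ \sqrt{2\Delta\ln(2n/\delta)}/\epsilon,\ C_\eta n^{1/4+\eta}\}$ with probability $1-\delta$, slightly better than the original. For hardness, a product distribution on optimal targets and Hall's theorem yield both lower bounds from a single reduction.

## 1 Introduction

In the Densest $k$-Subgraph (DkS) problem, the input is an $n$-vertex graph $G=(V,E)$ and an integer $k$. The goal is a set $S$ of $k$ vertices with as many induced edges $e(S)$ as possible. Bhaskara et al. (2010), abbreviated BCCFV, approximate the optimum value $m^\star$ within a factor $C_\eta n^{1/4+\eta}$ for each fixed $\eta>0$. Manurangsi et al. (2021) show that the elementary factor $O(k)$ cannot be improved to $o(k)$ under the Strongish Planted Clique Hypothesis (SPCH).

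Anonymous (2026), which we call the *source paper*, studies DkS when every vertex carries a label indicating whether it lies in a fixed optimum. The labels are independent and correct with probability $1/2+\epsilon$. Its main theorem is an approximation guarantee that requires no knowledge of $\epsilon$, and a companion theorem limits what such labels can achieve.

**Contributions.** We give a simpler proof of the main theorem, by way of a simpler algorithm.

**Theorem 1 (Approximation guarantee).** *Fix $\eta>0$. Given a graph $G$ of maximum degree $\Delta$, an even $k\in\{2,\dots,n\}$, and the labels of Definition 3, Algorithm 1 outputs a $k$-set $S$ in time $n^{O(1/\eta)}+O(|E|+n\log n)$. For all $\epsilon\in(0,1/2)$ and $\delta\in(0,1)$, neither of which is an input, the following holds with probability at least $1-\delta$:*

$$m^\star\le \min\left\{k-1,\ \ \frac{2}{\epsilon}\sqrt{\frac{\Delta}{2}\ln\frac{2n}{\delta}},\ \ C_\eta n^{1/4+\eta}\right\}\cdot e(S).\tag{1}$$

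Theorem 1 of the source paper has the same model, parameter range, and running time. Its first term is twice ours, and its second term is larger by $4$. In both papers the third term comes from running BCCFV as an extra candidate. Our proof of the first two terms uses no outside result except Hoeffding's inequality.

We also simplify the proof of the companion theorem, whose statement is unchanged.

**Theorem 2 (Hardness with predictions).** *Under SPCH, there is a constant $c>0$ for which the following holds. Fix $\epsilon\in(0,1/2)$ and $\gamma>0$. Suppose a randomized polynomial-time algorithm, which may know $\epsilon$, uses the labels of Definition 3 to find a $\rho$-approximation with probability at least $\gamma$ on every instance. Then $\rho$ is neither $o(k)$ nor $O(2^{c(\log n)^{2/3}})$.*

**Challenges and techniques.** *Approximation algorithm.* The source paper scores each vertex by an unbiased estimate of $2\epsilon$ times its number of neighbors in the optimum. It keeps the best $k/2$ vertices and completes them greedily. With $\epsilon$ unknown, its estimate divides by $n-2k$ and is used only for $k\le n/4$. Larger $k$ requires a second algorithm, based on peeling, and numerical comparisons over three ranges of $\Delta$.

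We allow the estimate to be biased and simply shift the labels to sum to $k$. The bias is harmless because the expected shifted vector is itself a fractional $k$-set. Greedy completion competes with every fractional $k$-set, so it converts the bias into induced edges along with the signal. One argument therefore covers all even $k$.

We also replace the maximal matching of the source paper by $k/2$ arbitrary edges. A maximal matching may be much smaller than $k/2$, and the original analysis accommodates this with a truncated signal, a pairing argument, and a vertex cover argument. With $k/2$ edges in hand, the additive error of the scores is absorbed in one line, and all three devices disappear.

*Hardness.* The source paper hides the target as a uniform $k$-subset of a large clique and bounds an exponential moment of the overlap of two targets. We split the clique into $k$ blocks and take one vertex from each, so that the likelihood ratio factorizes. For soundness, Hall's theorem assigns disjoint sets of base vertices to any $k$ vertices of the graph product. This replaces the extraction and analysis of sparse witnesses by an ordinary random-graph union bound.

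## 2 Related Work

**Greedy algorithms for DkS.** Taking $k/2$ arbitrary edges, and completing $k/2$ chosen vertices by their best-connected neighbors, both go back to Feige et al. (2001). Repeatedly multiplying by a matrix and retaining the largest coordinates is the truncated power method of Yuan & Zhang (2013), who also apply it to DkS.

**Vertex predictions.** Braverman et al. (2024) sum labels over neighborhoods to approximate Maximum Independent Set within $\widetilde O(\sqrt\Delta/\epsilon)$. The scheme of scoring and then completing for DkS, its concentration step, and the use of the total label count are from the source paper. Our score is its equation (5) with $n$ in place of $n-2k$.

**Graph products and simulated labels.** The randomized graph product is due to Berman & Schnitger (1992). Our completeness and dispersion estimates are the standard ones, as in Manurangsi et al. (2021) and the source paper. Both of those papers prove soundness by passing to a subgraph of large minimum degree, as do Ghosal et al. (2026) for a variant of the product. Deriving disjoint representatives from expansion by Hall's theorem is a familiar device.

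Simulating labels by averaging over the optima inside a clique is an idea of the source paper. We implement it with the usual second-moment argument (see Wu & Xu, 2018) and the independent-blocks prior from sparse estimation (see Johnstone, 2019).

## 3 Problem Setup and Prediction Model

Graphs are simple and undirected, and $\log$ has base two. Write $A$ for the adjacency matrix, $\mathbf 1_S$ for the indicator vector of $S$, and $\mathbf 1=\mathbf 1_V$. Thus $\mathbf 1_S^\top A\mathbf 1_S=2e(S)$. A *$\rho$-approximation* is a $k$-set $S$ with $m^\star\le\rho\, e(S)$. Dividing by $k$ shows that it approximates the degree density $e(S)/k$ within the same factor. A *fractional $k$-set* is a vector in $[0,1]^V$ whose coordinates sum to $k$.

**Definition 3 (Persistent vertex predictions).** Let $p=1/2+\epsilon$ and $q=1/2-\epsilon$. An optimal $k$-set $S^\star$, the *target*, is fixed and hidden. The algorithm sees one vector $\ell\in\{0,1\}^V$ with independent coordinates, where $\mathbb P[\ell_u=1]$ equals $p$ for $u\in S^\star$ and $q$ otherwise. Guarantees must hold for every optimal target.

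We use three published results.

- **Hoeffding (1963).** If the $\xi_u\in\{0,1\}$ are independent, $\sum_u a_u^2\le D$, and $D,\tau>0$, then $\mathbb P\big[|\sum_u a_u(\xi_u-\mathbb E\xi_u)|>\tau\big]\le 2e^{-2\tau^2/D}$.
- **Bhaskara et al. (2010).** For each fixed $\eta>0$, a $C_\eta n^{1/4+\eta}$-approximation can be found without predictions in time $n^{O(1/\eta)}$, where $C_\eta$ depends only on $\eta$.
- **Hall (1935).** If, for every $j$, any $j$ members of a finite list of sets cover at least $j$ elements, then the members have distinct representatives.

## 4 Algorithm and Approximation Guarantee

This section proves Theorem 1.

### 4.1 The Algorithm

For $w\in\mathbb R^V$, let $\operatorname{top}(w)$ consist of the $k/2$ vertices with the largest values $w_v$, with ties broken arbitrarily.

> **Algorithm 1** Shift and select twice
>
> **Input:** $G$, an even $k$, the labels $\ell$, and a fixed $\eta>0$
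>
> **Output:** A set $S$ of $k$ vertices
>
> 1. Shift the labels to sum to $k$: set $y\leftarrow \ell+\frac1n\big(k-\sum_u\ell_u\big)\mathbf 1$.
> 2. Set $U\leftarrow\operatorname{top}(Ay)$ and $W\leftarrow\operatorname{top}(A\mathbf 1_U)$. These sets may overlap.
> 3. Form three candidates: $U\cup W$, the endpoints of any $\min\{k/2,|E|\}$ edges, and the BCCFV solution.
> 4. Pad each candidate to $k$ vertices and **return** one with the most edges.

Apart from BCCFV, the work consists of two matrix–vector products, two sorts, and three edge counts. It takes $O(|E|+n\log n)$ time and queries each label once.

### 4.2 Analysis

We may assume $\Delta\ge1$, since otherwise $m^\star=0$. Put

$$x:=\mathbf 1_{S^\star},\qquad \tau:=\sqrt{\frac\Delta2\ln\frac{2n}\delta},$$

and note that $2\tau^2\ge\Delta\ge1$. Since $\mathbb E\ell=q\mathbf 1+2\epsilon x$, the shifted labels have expectation

$$z:=\mathbb Ey=2\epsilon\,x+(1-2\epsilon)\,\frac kn\mathbf 1.\tag{2}$$

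This is a convex combination of two fractional $k$-sets. Hence $z$ is a fractional $k$-set, and $z\ge2\epsilon x$ coordinatewise.

The first lemma lets us exchange $Ay$ and $Az$.

**Lemma 4 (Concentration).** *With probability at least $1-\delta$, we have $\|Ay-Az\|_\infty\le\tau$.*

*Proof.* For a vertex $v$ of degree $d$,

$$(Ay-Az)_v=\sum_u\Big(A_{vu}-\frac dn\Big)(\ell_u-\mathbb E\ell_u).$$

The squared coefficients sum to $d-d^2/n\le\Delta$. By Hoeffding's inequality, the absolute value exceeds $\tau$ with probability at most $2e^{-2\tau^2/\Delta}=\delta/n$. Take a union bound over $v$. □

The second lemma governs both selection steps.

**Lemma 5 (Selection).** *If $f$ is a fractional $k$-set, $w\in\mathbb R^V$, and $T=\operatorname{top}(w)$, then $f^\top w\le2\cdot\mathbf 1_T^\top w$.*

*Proof.* Adding a constant to all coordinates of $w$ changes both sides equally. So we may assume that $w\ge0$ on $T$ and $w\le0$ elsewhere. The inequality then holds coordinate by coordinate. □

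*Proof of Theorem 1.* The BCCFV candidate gives the third term of (1). If $|E|<k/2$, the second candidate contains every edge and $S$ is optimal. This suffices, as the first two terms are at least $1$. Otherwise $e(S)\ge k/2$, and therefore

$$m^\star\le\frac k2\min\{k-1,\Delta\}\le\min\{k-1,\Delta\}\,e(S).\tag{3}$$

This gives the first term. It also gives the second term, $2\tau/\epsilon$, when $\tau<2$, because then $\Delta\le2\tau^2<4\tau<2\tau/\epsilon$.

Now let $\tau\ge2$. On the event of Lemma 4,

$$
\begin{aligned}
4\epsilon m^\star=2\epsilon\,x^\top Ax
&\le x^\top Az &&\text{since } z\ge2\epsilon x\\
&\le x^\top Ay+k\tau &&\text{by Lemma 4}\\
&\le 2\cdot\mathbf 1_U^\top Ay+k\tau &&\text{by Lemma 5 with } f=x,\ w=Ay\\
&\le 2\cdot\mathbf 1_U^\top Az+2k\tau &&\text{by Lemma 4}\\
&\le 4\cdot\mathbf 1_U^\top A\mathbf 1_W+2k\tau &&\text{by Lemma 5 with } f=z,\ w=A\mathbf 1_U\\
&\le(8+4\tau)\,e(S).
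\end{aligned}
$$

The last step uses $\mathbf 1_U^\top A\mathbf 1_W\le2e(U\cup W)\le2e(S)$ and $k\le2e(S)$. Thus $m^\star\le\frac{2+\tau}{\epsilon}\,e(S)\le\frac{2\tau}\epsilon\,e(S)$. □

## 5 Hardness with Persistent Vertex Predictions

This section proves Theorem 2 and is independent of Section 4. SPCH (Manurangsi et al., 2021) asserts that, for some $\beta\in(0,1/2)$, no randomized $m^{o(\log m)}$-time test has both of the following properties.

- *Null case:* it accepts $G\sim\mathcal G(m,1/2)$ with probability at most $1/3$.
- *Planted case:* it accepts with probability at least $2/3$ when a random $\lceil m^\beta\rceil$-clique is added to $G$.

### 5.1 Simulating the Predictions

*Simulated labels* are independent $\mathrm{Bernoulli}(q)$ bits, one for each vertex. Let $\nu:=(p-q)^2/(pq)$.

**Lemma 6 (Prediction removal).** *Let $B_1,\dots,B_k$ be disjoint vertex sets of size $b$ such that choosing one vertex from each always gives an optimal $k$-set. Suppose an algorithm finds a $\rho$-approximation with probability at least $\gamma$ for every optimal target. With simulated labels, it finds one with probability at least $\gamma^2e^{-\nu k/b}$.*

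*Proof.* Take all probabilities over simulated labels and the algorithm's coins. Set $\lambda_u=p/q$ if $\ell_u=1$, and $\lambda_u=q/p$ otherwise. These variables are independent, with mean $1$ and variance $\nu$. The likelihood ratio of genuine labels for a target $T$ to simulated labels is $\prod_{u\in T}\lambda_u$. Its average over the $b^k$ targets in the statement is

$$\Lambda=\prod_{i=1}^k\Big(\frac1b\sum_{u\in B_i}\lambda_u\Big).$$

The event $\mathcal E$ of finding a $\rho$-approximation does not depend on the target, so $\mathbb E[\Lambda\mathbf 1_{\mathcal E}]\ge\gamma$. By Cauchy–Schwarz and independence,

$$\gamma^2\le\mathbb E[\Lambda^2]\,\mathbb P[\mathcal E]=(1+\nu/b)^k\,\mathbb P[\mathcal E]\le e^{\nu k/b}\,\mathbb P[\mathcal E].\qquad\square$$

In a graph with a $k^2$-clique we can take $b=k$, and the success probability is at least the constant $\gamma^2e^{-\nu}$.

### 5.2 The Graph Product Reduction

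Let $G$ have $m$ vertices, and fix an integer $h\ge4/\beta$. For an integer $t$ with $\sqrt{\log m}\le t\le\log m$, to be chosen later, set

$$k=2\lceil m^{1/(2h)}\rceil,\qquad N=m^{(h-3)t},\qquad d=\Big\lceil\frac{2h\log m}t\Big\rceil.$$

We take $m$ large enough that

$$kt\le m^{1/h}\qquad\text{and}\qquad k^2\le\sqrt m\le2^{t^2/2}.\tag{4}$$

For each $i\in[N]$, draw $ht$ vertices of $G$ uniformly and independently, and let $X_i$ be the set drawn. The product $G'$ has vertex set $[N]$. Distinct $i,j$ are adjacent when $X_i\cup X_j$ is a clique of $G$.

We first show that any $k$ of the sampled sets can be shrunk to disjoint ones.

**Lemma 7 (Disjoint subsets).** *With probability $1-o(1)$ over the samples, every $k$-set $J\subseteq[N]$ admits pairwise disjoint sets $Y_i\subseteq X_i$, $i\in J$, each of size $t$.*

*Proof.* If $r\le k$ of the sets $X_i$ cover fewer than $rt$ vertices, then all their $rht$ draws lie in one set of size $rt$. By (4), the probability that this happens for some $r$ is at most

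$$\sum_{r=1}^kN^rm^{rt}\Big(\frac{kt}m\Big)^{rht}\le\sum_{r\ge1}\big(m^{h-3}\cdot m\cdot m^{1-h}\big)^{rt}=\sum_{r\ge1}m^{-rt}=o(1).$$

Otherwise, the list containing $t$ copies of each $X_i$, $i\in J$, satisfies Hall's condition. Let $Y_i$ consist of the representatives of the copies of $X_i$. □

**Proposition 8 (Gap).** *With probability $1-o(1)$, the graph $G'$ contains a $k^2$-clique in the planted case, and has no $k$-set with $kd$ or more edges in the null case.*

*Proof. Completeness.* Each $X_i$ lies inside the planted clique independently with probability at least $m^{(\beta-1)ht}\ge m^{(4-h)t}$. The indices for which this happens form a clique of $G'$. Their number is binomial with mean at least $m^t\ge m$. By Chebyshev's inequality, it is at least $m/2\ge k^2$ with probability at least $1-4/m$.

*Soundness.* Fix samples satisfying Lemma 7; they are independent of $G$. Consider a $k$-set $J$ and its sets $Y_i$. An edge $ij$ of $G'[J]$ forces all $t^2$ pairs between $Y_i$ and $Y_j$ to be edges of $G$, and different edges $ij$ force disjoint sets of pairs. So any $kd$ specified pairs in $J$ are all edges of $G'$ with probability at most $2^{-t^2kd}$. A union bound over $J$ and the pairs, using (4) and the choice of $d$, gives failure probability at most

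$$N^k\big(k^22^{-t^2}\big)^{kd}\le N^k2^{-t^2kd/2}\le N^km^{-htk}=m^{-3tk}=o(1).\qquad\square$$

*Proof of Theorem 2.* Let $\mathcal A$ be an algorithm as in the theorem. Given $G$, build $G'$ and run $\mathcal A$ on $(G',k)$ independently $\lceil2e^\nu/\gamma^2\rceil$ times. Each run receives fresh simulated labels and is stopped at its polynomial time bound. Accept if some output is a $k$-set with at least $kd$ edges. The test takes time $m^{O(t)}$.

In the null case, Proposition 8 shows that the test accepts with probability $o(1)$. In the planted case, apply Proposition 8 and Lemma 6 with $b=k$. With probability at least $1-e^{-2}-o(1)>2/3$, some run returns a $k$-set with at least $\binom k2/\rho\ge k^2/(4\rho)$ edges. Since $d\le3h(\log m)/t$, this run causes acceptance whenever

$$\rho\le\frac{kt}{12h\log m}.\tag{5}$$

To contradict SPCH, it remains to satisfy (5) with $t=o(\log m)$.

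If $\rho=\rho(k)=o(k)$, take $t=\big\lceil\max\{\sqrt{\log m},\ 12h(\log m)\rho(k)/k\}\big\rceil$.

If $\rho=O(2^{c(\log N)^{2/3}})$ with $c:=1/(8h^2)$, take $t=\lceil\sqrt{\log m}\rceil$. Then $\log N\le2h(\log m)^{3/2}$, so $\rho=O(m^{2hc})=O(m^{1/(4h)})$. As $k\ge m^{1/(2h)}$, inequality (5) holds for large $m$. The constant $c$ depends only on $\beta$. □

**Remark 9.** The first choice of $t$ follows the usual convention that the ratio $\rho(k)$ can be evaluated efficiently. The source paper instead obtains its $o(k)$ bound from Theorem 2 of Manurangsi et al. (2021): under SPCH, no prediction-free $f(k)\operatorname{poly}(n)$-time algorithm achieves ratio $o(k)$. That deduction never evaluates $\rho$, and it also follows from Lemma 6. Take the blocks to be the singletons of an optimum, so that $b=1$, and keep the best of $\lceil2e^{\nu k}/\gamma^2\rceil$ simulated runs.
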